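\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}

\title{$S^\top S$-SVD via maximization and the nearest\\
$S^\top S$-orthogonal matrix via the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketching matrix $S$ induces a seminorm, and with it a notion of orthogonality that is cheap to enforce. Palitta and Simoncini showed that, with high probability, a matrix $A$ has a singular value decomposition $A=W\Theta V^\top$ in which $W$ is orthogonal in this sense, and that $WV^\top$ is nearest to $A$ within a family of such matrices.

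We give a short proof of both statements that quotes no matrix decomposition, not even the standard SVD. Optimality follows from one use of the triangle inequality, for the spectral and Frobenius norms together. The argument applies to all $S^\top S$-orthogonal competitors, whatever their range. It also identifies the Frobenius minimizers and sharpens the comparison with the Euclidean problem.
\end{abstract}

\section{Introduction}

This note starts from \cite{PS}, where Palitta and Simoncini consider, for $A\in\R^{m\times n}$ with $m\ge n$ and a sketching matrix $S\in\R^{s\times m}$, the problem
\begin{equation}\label{eq:main}
\min_{\substack{Q\in\R^{m\times n}\\ Q^\top S^\top SQ=I}}\|S(A-Q)\|_*,\qquad *=2,F.
\end{equation}
For $S=I$ this is the nearest orthogonal matrix problem, which is solved by the polar factor of $A$; see \cite{FH,BB} and the survey \cite{NP}.

The main result of \cite{PS} has two parts. The first \cite[Theorem 1]{PS} is the existence, with high probability, of the \emph{$S^\top S$-SVD} $A=W\Theta V^\top$, in which $SW$ and $V$ have orthonormal columns. It builds on the sketched SVD of \cite{GPW}, and a two-sided version has since appeared in \cite{dD}. The second \cite[Theorem 4]{PS} states that $P=WV^\top$ minimizes $\|S(A-Q)\|_*$ over the set
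\begin{equation}\label{eq:family}
\mathcal Q_S(A)=\{WLV^\top:\ L^\top L=I\}.
\end{equation}

In \cite{PS}, existence is deduced from Van Loan's SVD for positive definite weights \cite[Theorem 3]{VL}. For optimality, the parametrization \eqref{eq:family} reduces the error to $\Theta-L$. The Gram matrix of $(\Theta-I)+(I-L)$ is then expanded, and its cross terms are shown to contribute a nonnegative amount: under a trace for $*=F$, and at a suitable coordinate vector for $*=2$. One could instead apply the Euclidean theorem to $SA$, but that only moves the work into the quoted theorem.

We prove both parts directly. Existence needs a maximum on a sphere and the completion of an orthonormal set. Optimality comes down to one observation: \emph{the $i$th column of $S(A-Q)V$ is a vector of length $\theta_i$ minus a vector of length one.} The competitors need not be parametrized, no matrix product is expanded, and the two norms share one argument. In particular, we solve \eqref{eq:main} over its whole feasible set, which is in general larger than \eqref{eq:family}.

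The ingredients are classical. Finding singular vectors by successive maximization goes back to Jordan \cite{Jordan}; see \cite{Stewart}. The closest precedent we know for the optimality proof is due to Frank, Paulsen and Tiballi \cite[Theorem 1.3]{FPT}. They obtain the same column estimate for $S=I$ and use it for $*=F$, starting from a polar decomposition, diagonalizing its positive factor, expanding a square and applying the Cauchy--Schwarz inequality. Bounding the spectral distance to an isometry by the triangle inequality is folklore. What we add is the observation that these ideas work for a seminorm as they stand, and that in combination they make the intermediate decompositions and expansions unnecessary.

The note is organized as follows. Section~\ref{sec:emb} isolates the one property of the sketch that the two proofs require. Section~\ref{sec:svd} constructs the $S^\top S$-SVD, and corrects the size of its factors in a degenerate case. Section~\ref{sec:near} solves \eqref{eq:main} and draws two consequences. Section~\ref{sec:concl} contains our conclusions.

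\medskip
\emph{Notation.} The Euclidean vector norm is $\|\cdot\|$, and $\|\cdot\|_2$, $\|\cdot\|_F$ are the spectral and Frobenius norms. As in \cite{PS}, a possibly tall matrix is called orthogonal if its columns are orthonormal. For orthogonal $U$ and $V$ of conforming sizes, $\|UMV^\top\|_*=\|M\|_*$ and $\|MV\|_*\le\|M\|_*$, where $*=2,F$.

\section{Subspace embeddings and $S^\top S$-orthogonality}\label{sec:emb}

We keep the setting of \cite{PS}; see also \cite{BG}.

\begin{definition}
Let $\mathcal V\subseteq\R^m$ be a subspace of dimension $k$, and let $0<\varepsilon<1$. A random matrix $S\in\R^{s\times m}$, $s\le m$, is an \emph{$(\varepsilon,\delta,k)$-subspace embedding} for $\mathcal V$ if the event
\begin{equation}\label{eq:emb}
(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2\quad\text{for all }v\in\mathcal V
\end{equation}
has probability at least $1-\delta$.
\end{definition}

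\begin{definition}
A matrix $Q$ is \emph{$S^\top S$-orthogonal} if $SQ$ is orthogonal. For any matrix $M$ with $m$ rows we set $\|M\|_{S,*}=\|SM\|_*$, $*=2,F$.
\end{definition}

For $\mathcal V=\Range(A)$, the left inequality in \eqref{eq:emb} gives
\begin{equation}\label{eq:inj}
SAx=0\ \Longrightarrow\ Ax=0\qquad\text{for all }x\in\R^n.
\end{equation}
Randomness enters our two theorems only through the probability of \eqref{eq:inj}.

\section{The $S^\top S$-SVD by successive maximization}\label{sec:svd}

\begin{theorem}\label{th:svd}
Let $A\in\R^{m\times n}$, $S\in\R^{s\times m}$ and $r=\min\{\rank(S),n\}$. There exist an $S^\top S$-orthogonal $W\in\R^{m\times r}$, an orthogonal $V\in\R^{n\times r}$ and $\Theta=\diag(\theta_1,\dots,\theta_r)$ with $\theta_1\ge\dots\ge\theta_r\ge0$ such that, if \eqref{eq:inj} holds,
\begin{equation}\label{eq:svd}
A=W\Theta V^\top.
\end{equation}
In particular, if $S$ is an $(\varepsilon,\delta,\rank(A))$-subspace embedding for $\Range(A)$, then \eqref{eq:svd} holds with probability at least $1-\delta$.
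\end{theorem}

\begin{proof}
For $i=1,\dots,n$ in turn, let $v_i$ maximize $\|SAv\|$ over the unit vectors $v$ orthogonal to $v_1,\dots,v_{i-1}$, and call the maximum $\theta_i$. Then $\theta_1\ge\dots\ge\theta_n\ge0$. For $i<j$ and $t\in\R$, maximality gives $\|SA(v_i+tv_j)\|^2\le\theta_i^2(1+t^2)$, that is,
\[
2t\,(SAv_i)^\top(SAv_j)\le t^2(\theta_i^2-\theta_j^2).
\]
Taking $t$ small and of either sign shows that $SAv_i\perp SAv_j$.

Let $\theta_1,\dots,\theta_k$ be the nonzero maxima, and put $w_i=Av_i/\theta_i$ for $i\le k$. The vectors $Sw_1,\dots,Sw_k$ are orthonormal and lie in $\Range(S)$. Hence $k\le r$, and they extend to an orthonormal set $Sw_1,\dots,Sw_r$ in that space. Let $W=[w_1,\dots,w_r]$ and $V=[v_1,\dots,v_r]$. If \eqref{eq:inj} holds, then $Av_i=0$ for $i>k$, so that
\[
A=\sum_{i=1}^nAv_iv_i^\top=\sum_{i=1}^k\theta_iw_iv_i^\top=W\Theta V^\top.\qedhere
\]
\end{proof}

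A reader who grants the spectral theorem may replace the first paragraph by taking the $v_i$ to be orthonormal eigenvectors of $(SA)^\top SA$. The formula $w_i=Av_i/\theta_i$ is the one by which $W$ is computed in \cite{PS}; here it also serves as the proof.

\begin{remark}
Theorem 1 of \cite{PS} is stated with $r=\min\{s,n\}$. This equals our $r$ exactly when $\rank(S)\ge\min\{s,n\}$. That is the case if $S$ has full row rank and, under \eqref{eq:inj}, also if $A$ has full column rank. If instead $\rank(S)<\min\{s,n\}$, then no $S^\top S$-orthogonal matrix with $\min\{s,n\}$ columns exists, because the columns of $SW$ lie in $\Range(S)$. This can happen even for an exact embedding, as $A=S=\diag(1,0)$ shows. Thus Theorem~\ref{th:svd} gives the statement of \cite{PS} in every case in which it is true, and corrects $r$ in the remaining case.

Condition \eqref{eq:inj} cannot be weakened, since \eqref{eq:svd} implies $A=W(SW)^\top SA$.
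\end{remark}

\section{The nearest $S^\top S$-orthogonal matrix by column lengths}\label{sec:near}

The next theorem applies to any factorization \eqref{eq:svd} with $SW$ and $V$ orthogonal and $\Theta$ diagonal and nonnegative, however it was obtained.

\begin{theorem}\label{th:near}
Let $A=W\Theta V^\top$ be an $S^\top S$-SVD, and let $P=WV^\top$. If $Q\in\R^{m\times n}$ is $S^\top S$-orthogonal, or if $Q\in\mathcal Q_S(A)$, then
\[
\|A-Q\|_{S,*}\ \ge\ \|\Theta-I\|_*\ =\ \|A-P\|_{S,*},\qquad *=2,F.
\]
\end{theorem}

\begin{proof}
In both cases $SQV$ is a product of orthogonal matrices, $(SQ)V$ or $(SW)L$, so its columns $SQv_i$ are unit vectors. By the triangle inequality, the $i$th column of $S(A-Q)V$ has length
\begin{equation}\label{eq:col}
\|\theta_i\,Sw_i-SQv_i\|\ \ge\ |\theta_i-1|.
\end{equation}
The squared Frobenius norm of a matrix is the sum of its squared column lengths, and its spectral norm is at least every column length. Therefore
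\[
\|S(A-Q)\|_*\ge\|S(A-Q)V\|_*\ge\|\Theta-I\|_*=\|SW(\Theta-I)V^\top\|_*=\|S(A-P)\|_*.\qedhere
\]
\end{proof}

Since $P\in\mathcal Q_S(A)$, Theorems~\ref{th:svd} and~\ref{th:near} show that, for an $(\varepsilon,\delta,\rank(A))$-subspace embedding of $\Range(A)$,
\[
\|A-P\|_{S,*}=\min_{Q\in\mathcal Q_S(A)}\|A-Q\|_{S,*},\qquad *=2,F,
\]
with probability at least $1-\delta$ and for $A$ of any rank. This is \cite[Theorem 4]{PS}. Moreover, problem \eqref{eq:main} is feasible only if $\rank(S)\ge n$. In that case $r=n$, the matrix $V$ is square, and $SP=(SW)V^\top$ is orthogonal. Hence $P$ also solves \eqref{eq:main} itself.

This completes the proof of the main result. We add two consequences, the first of which says in what sense the solution is unique.

\begin{corollary}
Let $A=W\Theta V^\top$ be an $S^\top S$-SVD with $r=n$. An $S^\top S$-orthogonal $Q$ solves \eqref{eq:main} for $*=F$ if and only if $SQv_i=Sw_i$ whenever $\theta_i>0$. If $A$ has full column rank, the solutions are the matrices $P+N$ with $SN=0$, and $P$ is the only one whose columns lie in $\Range(A)$.
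\end{corollary}

\begin{proof}
As $V$ is square, $Q$ is optimal exactly when equality holds in \eqref{eq:col} for every $i$. For unit vectors $u,q$ and $\theta\ge0$, we have $\|\theta u-q\|=|\theta-1|$ if and only if $\theta=0$ or $q=u$. This proves the first claim. If $A$ has full column rank, all $\theta_i$ are positive and the condition reads $SQ=SP$. Then also $\Range(P)=\Range(A)$, and $S$ is injective on this space by \eqref{eq:inj}.
\end{proof}

\begin{example}
For $*=2$, uniqueness can fail even within $\mathcal Q_S(A)$. With $S=I$ and $A=\diag(3,1)$, both $P=I$ and $Q=\diag(1,-1)$ are at distance $2$ from $A$.\hfill$\diamond$
\end{example}

The second consequence compares $P$ with the solution of the Euclidean problem.

\begin{proposition}
Let $A$ have full column rank, and let \eqref{eq:emb} hold for $\mathcal V=\Range(A)$. Let $T$ be an orthogonal matrix nearest to $A$ in the spectral norm, and put $\eta=(1-\varepsilon)^{-1/2}-1$. Then
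\[
\|A-T\|_2-\eta\ \le\ \|A-P\|_2\ \le\ \sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;\|A-T\|_2+\eta.
\]
\end{proposition}

\begin{proof}
Write $d=\|A-T\|_2$, $a=\sqrt{1-\varepsilon}$ and $b=\sqrt{1+\varepsilon}$. From $a+b\le2$ we get
\[
1-1/b\ \le\ b-1\ \le\ 1-a\ \le\ 1/a-1=\eta.
\]
Since $\|Tv_i\|=1$, the triangle inequality gives $1-d\le\|Av_i\|\le1+d$. By \eqref{eq:emb}, $\theta_i=\|SAv_i\|$ lies between $a(1-d)$ and $b(1+d)$. The columns of $A-P$ lie in $\Range(A)$, so \eqref{eq:emb} and Theorem~\ref{th:near} yield
\[
a\|A-P\|_2\le\|A-P\|_{S,2}=\max_i|\theta_i-1|\le bd+1-a.
\]
This is the upper bound.

For the lower bound we pass, as in \cite{PS}, through an orthogonal matrix close to $P$. For unit $x$ we have $\|SPx\|=1$, and hence $1/b\le\|Px\|\le1/a$. Every singular value of $P$ is thus within $\eta$ of $1$. Theorems~\ref{th:svd} and~\ref{th:near}, applied to $P$ with the identity as sketch, give an orthogonal $Z$ with $\|P-Z\|_2\le\eta$. Then $d\le\|A-Z\|_2\le\|A-P\|_2+\eta$.
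\end{proof}

The corresponding bounds in \cite[Proposition 3]{PS} have the factor $(1+\varepsilon)/(1-\varepsilon)$ and the additive term $\varepsilon/(1-\varepsilon)$. Here the factor is replaced by its square root, and the additive term is at least halved, because $\eta=\varepsilon/(a+a^2)\le\varepsilon/(2a^2)$. The upper bound is attained when $A$ is orthogonal and $S=aI$.

\section{Conclusions}\label{sec:concl}

We have derived the $S^\top S$-SVD and the optimality of $WV^\top$ from a maximization on the sphere, the completion of an orthonormal set and the triangle inequality. Both results are deterministic once the sketch is injective on the range of $A$, and optimality holds among all $S^\top S$-orthogonal matrices. The size of the distortion $\varepsilon$ matters only when the sketched solution is measured in the Euclidean norm.

\end{document}
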